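# Stochastic Model Predictive Control without Indirect Feedback: Sharp Conditions for Closed-Loop Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic model predictive control (MPC) of linear systems with additive disturbances and polyhedral chance constraints, where all predictions start from the measured state. We give a recursively feasible formulation that violates the constraints at a given time only if one of the earlier forecasts for that time errs by more than its tightening margin. This holds for every exogenous disturbance process. For a single half-space constraint, the resulting probability bound is exact in the worst case over plants, whichever recovery mechanism is used after infeasibility. It follows that Chebyshev tightening needs no change under independent disturbances, that correlated Gaussian disturbances need cost at most a factor of two in violation probability, and that the usual step-by-step quantile tightening can fail with probability close to one. For sub-Gaussian martingale-difference disturbances we then remove the controller memory as well. A static convex MPC law meets a fixed number of chance constraints at every time with margins of $(1+o(1))\sqrt{2\ln T}$ times the noise level, where $T$ is a correlation time. In the worst case, no memoryless law achieves a smaller leading constant.

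## I. Introduction

Chance constraints are requirements on a closed-loop system, but stochastic MPC imposes them on predictions that are replaced one step later. The standard formulation starts these predictions at the measured state and tightens each constraint by a margin [2]. If the disturbances are unbounded, this problem can become infeasible. It is then unclear what the margins guarantee for the closed loop.

For bounded disturbances the difficulty can be avoided by partly robust tightening [3], [4], [5]. Otherwise a recovery mechanism is added, which returns to an earlier prediction or relaxes the constraints [6], [7], [8]. Closed-loop guarantees for resets and interpolated initial states were proved in [9], [10] for i.i.d. central convex unimodal disturbances and symmetric convex tightening sets. These papers also show by example that related schemes fail. A different option is to pass probability levels from one solution to the next [11], [12], [13], so that the standard problem is no longer the one being solved.

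Hewing, Wabersich and Zeilinger [1] obtained guarantees for general disturbances by *indirect feedback*, which has since been widely extended, see e.g. [14], [15]. Their controller departs from standard MPC in two respects. Its constraints ignore the measurement, and it carries an internal nominal state. This paper determines the worst-case price of giving up each feature.

We first allow feedback in the constraints. The relevant quantity turns out to be the probability that *any* of the successive forecasts for one fixed time errs by more than its margin. A simple relaxation of the standard problem keeps the closed-loop violation probability below this crossing probability, with no assumption on the disturbance distribution. For a single half-space constraint, no recovery mechanism does better on all plants. Indirect feedback thus needs a tail bound on the error, and direct feedback needs the corresponding maximal inequality. The difference is nothing for Chebyshev tightening under independent disturbances, and a factor of two in probability under Gaussian disturbances. If only two moments of the disturbance sequence are known and the forecasts are best affine predictors, it is a logarithmic factor in the margin.

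We then remove the memory. For sub-Gaussian martingale-difference disturbances, a soft-constrained MPC with a suitable exponential penalty satisfies the chance constraints at all times. Its margins grow like $\sqrt{2\ln T}$ with the correlation time $T$. On a family of Gaussian plants with hard input bounds, every memoryless law fails with probability tending to one if the leading constant is reduced.

The tools are classical. The recursion behind Theorem 1 is that of Lindley [16], and the failure of quantile margins is the effect known from repeated significance tests [17]. Theorem 4 uses an exponential drift argument in the spirit of [18]. That constrained optimal policies depend on the initial state is well known for Markov decision processes [19]. Theorem 5 quantifies this dependence for linear Gaussian systems.

## II. Preliminaries

### A. Notation

Closed-loop time is written in parentheses and prediction steps as subscripts. Inequalities and maxima of vectors are componentwise, and $v\not\le r$ means that some component of $v$ exceeds that of $r$. We write $[s]_+=\max\{s,0\}$, and $\bar\Phi$ is the upper tail function of the standard normal distribution. Minimizers are assumed to exist in feasible problems and to be selected measurably.

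### B. Considered System

We consider

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Fx(k)+Gu(k), \tag{1}$$

with $x(k)\in\mathbb R^{n_x}$, $y(k)\in\mathbb R^m$ and given $x(0)$. The disturbance sequence is exogenous, i.e. not affected by the inputs, and otherwise arbitrary. The $\sigma$-algebra generated by $w(0),\dots,w(k-1)$ is $\mathcal F_k$. The closed-loop chance constraint is

$$\Pr(y(t)\le b)\ge1-\varepsilon\quad\text{for all }t\ge0. \tag{2}$$

Fix $K$ such that $A_K=A+BK$ is Schur, and let $H=F+GK$ have rows $h_j^{\mathsf T}$. A *plan* is a sequence $c=(c_0,\dots,c_{N-1})\in\mathcal C^N$, continued by $c_i=0$ for $i\ge N$. The set $\mathcal C$ is closed, convex and contains the origin. For $K=0$ it expresses hard input bounds.

Let $\hat w(l|k)$, $l\ge k$, be any $\mathcal F_k$-measurable forecast of $w(l)$. The predictions at time $k$ are

$$x_0=x(k),\qquad x_{i+1}=A_Kx_i+Bc_i+\hat w(k+i|k),\qquad y_i(k;c)=Hx_i+Gc_i. \tag{3}$$

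Choosing the plan $c(k)$ means applying $u(k)=Kx(k)+c_0(k)$.

Let $r_i(t)\in\mathbb R^m_{\ge0}$ be the margin used when time $t$ is predicted $i$ steps ahead. For a cost $J_k$, the *standard problem* is

$$\min_{c\in\mathcal C^N}\ J_k(x(k),c)\quad\text{s.t.}\quad y_i(k;c)\le b-r_i(k+i)\ \text{ for all } i\ge0. \tag{4}$$

The constraints for $i\ge N$ form the terminal set.

**Definition 1 (Direct controller).** A controller is *direct* if it chooses a minimizer of (4) whenever (4) is feasible. At other times it may choose any plan, based on any past information.

## III. Crossing Probabilities

### A. Definitions

For a target time $t$ and $0\le i\le t$, the errors of the forecast made at time $t-i$ are

$$E_i(t)=\sum_{l=t-i}^{t-1}A_K^{t-1-l}\big(w(l)-\hat w(l|t-i)\big),\qquad S_i(t)=HE_i(t). \tag{5}$$

They do not depend on the plans, and $S_0(t)=0$.

**Definition 2 (Crossing probability).** The crossing probability at time $t$ is

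$$\alpha(t)=\Pr\big(S_i(t)\not\le r_i(t)\text{ for some }0\le i\le t\big). \tag{6}$$

The probabilistic reachable sets (PRS) of [1] bound only the term $i=t$. The event in (6) also differs from a joint constraint over a prediction horizon, since the target is fixed and the origin of the forecast varies. As (5) involves no optimization, $\alpha(t)$ can be evaluated offline.

### B. Bounds for Constant Margins

The following lemma collects maximal inequalities, essentially those of Kolmogorov, Marshall, Lévy, and Rademacher and Menshov. For $m=1$ we write $\sigma^2=\operatorname{var}S_t(t)$.

**Lemma 1.** *Fix $t\ge1$ and let $r_i(t)=r$ for $1\le i\le t$, with $r>0$ if $m=1$. Assume finite second moments in (a), (c) and (d).*

*(a) Let the disturbances be independent and $\hat w(l|k)=\mathbb E\,w(l)$. If $\operatorname{var}E_t(t)\preceq\bar\Sigma$ with $\bar\Sigma\succ0$, and the $j$-th entry of $r$ is $\sqrt{(n_x/\varepsilon)\,h_j^{\mathsf T}\bar\Sigma h_j}$, then $\alpha(t)\le\varepsilon$. For $m=1$ and any $r$, $\alpha(t)\le\sigma^2/(\sigma^2+r^2)$.*

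*(b) Let the disturbances be independent and symmetric with zero forecasts, or jointly Gaussian with $\hat w(l|k)=\mathbb E(w(l)|\mathcal F_k)$. Then $\alpha(t)\le2\Pr(S_t(t)\not\le r)$.*

*(c) Let $m=1$ and $\hat w(l|k)=\mathbb E(w(l)|\mathcal F_k)$. Then $\alpha(t)\le\sigma^2/r^2$.*

*(d) Let $m=1$ and let the forecasts be the best affine predictors. Then $\alpha(t)\le(2+\log_2t)^2\sigma^2/r^2$.*

*Proof.* See Appendix. ∎

The margins in (a) are exactly those of the Chebyshev PRS in [1]. In (b), any PRS of level $1-\varepsilon/2$ that contains the origin can be used, symmetric or not.

## IV. Stochastic MPC using Direct Feedback

### A. Formulation

For $k\ge1$ let $\bar c(k)=(c_1(k-1),\dots,c_{N-1}(k-1),0)$ be the shifted plan. We relax each constraint only as far as this plan requires at the measured state:

$$\min_{c\in\mathcal C^N}\ J_k(x(k),c)\quad\text{s.t.}\quad y_i(k;c)\le\max\big\{b-r_i(k+i),\ y_i(k;\bar c(k))\big\}\ \text{ for all } i\ge0. \tag{7}$$

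Every plan feasible in (4) is feasible in (7). The *relaxed controller* solves (4) at time $0$ and (7) afterwards. The *switching controller* solves (4) whenever possible and (7) otherwise, so it is direct. Neither uses a separate nominal state.

*Remark 1 (Implementation).* Suppose that the terminal set of (4) is a fixed polytope $\mathcal X_f$, as it is for zero forecasts and constant margins under the conditions of [20]. Let $\bar x_N$ be the terminal state of the shifted plan. The constraints of (7) for $i\ge N$ may be replaced by $x_N\in\lambda\mathcal X_f+(1-\lambda)\bar x_N$ with $\lambda\in[0,1]$. This implies them, since $y_i$ is affine in $x_N$, and it admits both the shifted plan and the feasible set of (4). For polyhedral $\mathcal C$ and convex quadratic cost, the result is a quadratic program with one more variable than (4).

### B. Recursive Feasibility and Chance Constraint Satisfaction

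**Lemma 2.** *For any sequence of plans, $k\ge1$, $i\ge0$ and $t=k+i$,*

$$y_i(k;\bar c(k))+S_i(t)=y_{i+1}(k-1;c(k-1))+S_{i+1}(t).$$

*Proof.* By (3) and (5), the right-hand side is the value that $y(t)$ would take if the plan $c(k-1)$ were never revised. The first input of that plan was actually applied. The same trajectory therefore results from following $\bar c(k)$ from $x(k)$, which gives the left-hand side. ∎

**Theorem 1 (Chance constraint satisfaction).** *Let $c(0)$ be feasible in (4). Then (7) is feasible for all $k\ge1$. If each $c(k)$ is any feasible plan of (7), then for every disturbance realization*

$$y(t)\le b+\max_{0\le i\le t}\big(S_i(t)-r_i(t)\big). \tag{8}$$

*In particular, $\Pr(y(t)\not\le b)\le\alpha(t)$.*

*If moreover the disturbances are independent, the forecasts deterministic and the plans adapted, then $\Pr(y(t)\not\le b\,|\,\mathcal F_k)\le\alpha(t)$ for all $t\ge k$, on the event that $c(k)$ is feasible in (4).*

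*Proof.* The shifted plan is always feasible in (7). Fix $t$ and define

$$p_i=y_i\big(t-i;c(t-i)\big)+S_i(t)-b,\qquad0\le i\le t. \tag{9}$$

Then $p_0=y(t)-b$, and initial feasibility gives $p_t\le S_t(t)-r_t(t)$. Add $S_i(t)-b$ to the $i$-th constraint of (7) at time $t-i$. By Lemma 2,

$$p_i\le\max\{S_i(t)-r_i(t),\ p_{i+1}\},\qquad 0\le i<t.$$

Induction yields (8). If $c(k)$ is feasible in (4), the induction can start at $i=t-k$, so the maximum in (8) can be restricted to $i\le t-k$. Under the additional assumptions these terms are independent of $\mathcal F_k$. ∎

Since (8) holds row by row, state and input constraints can be given different probability levels. The last statement shows that the guarantee is renewed, conditionally on the measurement, whenever the standard constraints are met.

*Remark 2 (Earlier schemes).* In [9], [10] the error obeys $e(k)=(1-\lambda_k)(A_Ke(k-1)+w(k-1))$ with $\lambda_k\in[0,1]$. By induction, $e(t)$ is a convex combination of $E_0(t),\dots,E_t(t)$ for zero forecasts. Their margins depend only on $t$, so (8) holds for these schemes too, without unimodality or symmetry. Under those two assumptions, [9], [10] avoid the factor of two in Lemma 1(b). For a single row, the margins of [3] add to $r_1$ the worst case of all further terms in (5). A crossing then requires $S_1(t)>r_1$, and Theorem 1 recovers their probability bound.

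### C. Necessity

We now show that the crossing probability is not an artifact of the relaxation (7).

**Theorem 2 (Exact worst case).** *Let $m=1$. Fix $A_K$, $H$, a disturbance process, forecasts and margins, such that $\hat w(k+i|k)$ and $r_i(k+i)$ are almost surely bounded in $i$ for each $k$. Let $t\ge1$ and $0<\delta<1$.*

*There are a stable plant (1) with the same forecast errors $S_i$ and hard input bounds, a bound $b$, a linear cost, and an initial state at which (4) is feasible, such that every direct controller has*

$$\Pr(y(t)>b)\ge\alpha(t)-\delta .$$

*Proof.* Extend the system $e(k+1)=A_Ke(k)+w(k)$, $e(0)=0$, by a delay line with cells $\xi_0,\dots,\xi_t$ and inputs $u^0,\dots,u^t\in[0,\bar u]$:

$$\xi_i(k+1)=\xi_{i+1}(k)+u^{i+1}(k)\quad(i<t),\qquad\xi_t(k+1)=0,\qquad y=He+\xi_0+u^0 .$$

This plant is stable. Use zero feedback gain, $N=1$ and the cost $-\sum_iu^i$. Its forecast errors are the given ones. If $\hat y_i(k)$ is the prediction of $He(k+i)$, the predicted output is $\hat y_i(k)+\xi_i(k)+u^i$ for $i\le t$, and $\hat y_i(k)$ for $i>t$.

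Write $D_i=S_i(t)-r_i(t)$. The variables

$$Z_1=\max_{i,j\le t}|D_i-D_j|,\qquad Z_2=\max_{k\le t}\ \sup_{i\ge0}\big(\hat y_i(k)+r_i(k+i)\big)$$

are almost surely finite and do not depend on the controller. Choose $\bar u$ and then $b$ such that the event $\mathcal G=\{Z_1\le\bar u,\ Z_2+(t+1)\bar u\le b\}$ has probability at least $1-\delta$.

Set $\xi_t(0)=b-r_t(t)-\hat y_t(0)$ and leave the other cells empty. This initial content is in cell $t-k$ at time $k$. Every other cell holds at most $(t+1)\bar u$, including its current input. On $\mathcal G$ and for $k\le t$, only the constraint $i=t-k$ in (4) can therefore exclude an input. At $k=0$ this statement is deterministic, and that constraint holds with equality for $u^t=0$. Hence (4) is initially feasible.

Define $p_i$ by (9). Then $p_t=D_t$, and Lemma 2 gives $p_i=p_{i+1}+u^i(t-i)\ge p_{i+1}$ for any controller. On $\mathcal G$, problem (4) is feasible at time $t-i$ exactly if $p_{i+1}\le D_i$. In that case every minimizer has $u^i=\min\{\bar u,D_i-p_{i+1}\}$. Since $D_i-p_{i+1}\le D_i-D_t\le\bar u$, we obtain $p_i=D_i$.

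In both cases $p_i\ge\max\{D_i,p_{i+1}\}$. Thus $y(t)-b\ge\max_iD_i$ on $\mathcal G$. ∎

For a half-space constraint and given forecast errors, some direct controller therefore satisfies (2) on all plants and feasible initial states *if and only if* $\alpha(t)\le\varepsilon$ for all $t$. Two consequences follow.

**Corollary 1 (Limits of direct feedback).** *Let $m=1$ and $t\ge1$, and use zero forecasts.*

*(a) Let the disturbances be i.i.d. zero-mean Gaussian, $0<\varepsilon<1/2$, and let $r_i$ be the $(1-\varepsilon)$-quantile of $S_i$. Then $\alpha(t)\le1-(1-\varepsilon)^t$. For each $\delta>0$ there is a plant on which every direct controller has $\Pr(y(t)>b)\ge1-(1-\varepsilon)^t-\delta$.*

*(b) There are $A_K$, $H$ and a zero-mean, uncorrelated disturbance sequence of constant variance with the following property. For any bounded margins with $\max_{i\le t}r_i(t)<\sigma\ln(t+1)/\pi$, where $\sigma^2=\operatorname{var}S_t(t)>0$, there is a plant on which every direct controller has $\Pr(y(t)>b)\ge1/9$.*

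*Proof.* See Appendix. ∎

In (b) the zero forecast is the best affine one, so the logarithm in Lemma 1(d) is necessary. Indirect feedback needs only the margin $\sigma/\sqrt\varepsilon$. In the two-moment setting of [1] its advantage is thus unbounded, although it grows only logarithmically in $t$.

### D. Quadratic Costs and Asymptotic Average Bound

The relaxed controller keeps the performance bound of [1], by the same argument. Let $\ell(x,u)=x^{\mathsf T}Qx+u^{\mathsf T}Ru$ with $Q,R\succeq0$. Let $P$ solve $P=A_K^{\mathsf T}PA_K+Q+K^{\mathsf T}RK$, and take

$$J(x,c)=x_N^{\mathsf T}Px_N+\sum_{i=0}^{N-1}\ell(x_i,Kx_i+c_i).$$

**Theorem 3 (Average cost).** *Let the disturbances be i.i.d. with zero mean and variance $\Sigma^w$, let the forecasts be zero, and let (4) be feasible at time $0$. Under the relaxed controller,*

$$\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\mathbb E\,\ell(x(k),u(k))\le\operatorname{tr}(P\Sigma^w).$$

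*Proof.* The cost is a nonnegative quadratic form in $(x,c)$ whose block in $x$ is $P$. It satisfies

$$J(x(k),c(k))=\ell(x(k),u(k))+J\big(x(k+1)-w(k),\bar c(k+1)\big).$$

As the shifted plan is feasible in (7),

$$\mathbb E\big(J(x(k+1),c(k+1))\,|\,\mathcal F_k\big)\le J(x(k),c(k))-\ell(x(k),u(k))+\operatorname{tr}(P\Sigma^w).$$

Take expectations and sum over $k$. ∎

This bound is not claimed for the switching controller or for the law of the next section.

## V. Stochastic MPC without Memory

Problem (7) still depends on the previous plan. We now ask which margins allow a static law $u=\kappa(x)$ that is valid for all feasible initial states. Forecasts are zero in this section, and $y_{ij}(x,c)$ denotes row $j$ of the $i$-step prediction from $x$.

### A. Formulation and Chance Constraint Satisfaction

**Assumption 1.** The set $\mathcal C$ is compact, and there is $\Sigma\succeq0$ such that $\mathbb E(e^{a^{\mathsf T}w(k)}\,|\,\mathcal F_k)\le e^{a^{\mathsf T}\Sigma a/2}$ for all $a$ and $k$.

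Define $g_{ij}=h_j^{\mathsf T}A_K^i\Sigma(A_K^i)^{\mathsf T}h_j$ and $\sigma_j^2=\sum_{i\ge0}g_{ij}$. For i.i.d. Gaussian noise of variance $\Sigma$, $\sigma_j$ is the stationary standard deviation of row $j$ under $u=Kx$. We call $T\ge1$ a *correlation time* if

$$\sum_{i\ge0}e^{i/T}g_{ij}\le3\sigma_j^2\quad\text{for all }j. \tag{10}$$

Such a $T$ exists because $A_K$ is Schur, and it does not depend on $N$.

We use the constant margins $\rho\sigma_j$. Rows with $\sigma_j=0$ are kept as hard constraints, and $\mathcal A(x)$ is the set of plans that satisfy them for all $i$. For the other rows we require $b_j>\rho\sigma_j$ and define

$$s_{ij}=\frac{[y_{ij}(x,c)-b_j+\rho\sigma_j]_+}{\sigma_j},\qquad v_{ij}=\frac1{\sigma_j^2}\sum_{l<i}g_{lj},$$

$$\Psi(x,c)=\sum_{j:\,\sigma_j>0}\ \sum_{i\ge0}e^{i/T+\rho^2v_{ij}/2}\big(\cosh(\rho s_{ij})-1\big). \tag{11}$$

For given $x$ the predictions tend to zero uniformly in $c$. Hence (11) is a finite sum, and it is convex in $c$. Let $\Psi^*(x)$ be its minimum over $\mathcal A(x)$.

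The *static controller* minimizes a time-invariant convex cost $J(x,c)$ over the minimizers of $\Psi(x,\cdot)$ in $\mathcal A(x)$. If (4) is feasible, these minimizers form its feasible set. The static controller is therefore direct.

**Theorem 4 (Static MPC).** *Let Assumption 1 and (10) hold. Let $\rho\ge2$, $b_j>\rho\sigma_j$ whenever $\sigma_j>0$, and $\mathcal A(x(0))\neq\emptyset$. Then the static controller is almost surely defined at all times, and*

$$\Pr(y(k)\not\le b)\le9mT\rho^2e^{-\rho^2/2}+3e^{-\rho^2-k/T}\,\Psi^*(x(0))\quad\text{for all }k\ge0, \tag{12}$$

$$\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\Pr(y(k)\not\le b)\le13\,m\rho^2e^{-\rho^2/2}. \tag{13}$$

*In particular, let $\rho^2=2\Lambda+2\ln(4\Lambda)$ with $\Lambda=\ln(9mT/\varepsilon)$. Then (2) holds from every initial state at which (4) is feasible.*

*Proof.* We have

$$y_{ij}(x(k+1),\bar c(k+1))=y_{i+1,j}(x(k),c(k))+h_j^{\mathsf T}A_K^iw(k).$$

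If $\sigma_j=0$, the last term vanishes almost surely by Assumption 1. Hence $\bar c(k+1)\in\mathcal A(x(k+1))$, and these rows are never violated.

Fix a row with $\sigma_j>0$ and drop the index $j$. Let $s_i$ be the slacks of $c(k)$ and $s_i^+$ those of $\bar c(k+1)$. Then $s_i^+\le[s_{i+1}+d_i]_+\le|s_{i+1}+d_i|$, where $d_i=h^{\mathsf T}A_K^iw(k)/\sigma$. Assumption 1 gives $\mathbb E(e^{\pm\rho d_i}|\mathcal F_k)\le e^{\rho^2(v_{i+1}-v_i)/2}$. Therefore

$$e^{\rho^2v_i/2}\,\mathbb E\big(\cosh(\rho s_i^+)-1\,|\,\mathcal F_k\big)\le e^{\rho^2v_{i+1}/2}\big(\cosh(\rho s_{i+1})-1\big)+\big(e^{\rho^2v_{i+1}/2}-e^{\rho^2v_i/2}\big).$$

The last bracket is at most $\frac12\rho^2e^{\rho^2/2}g_i/\sigma^2$. Multiply by $e^{i/T}$, sum over $i$ and the rows, and use (10). Let $\psi(k)$ be the part of $\Psi(x(k),c(k))$ with $i=0$. By minimality of $\Psi^*$,

$$\mathbb E\big(\Psi^*(x(k+1))\,|\,\mathcal F_k\big)\le e^{-1/T}\big(\Psi^*(x(k))-\psi(k)\big)+\Delta,\qquad\Delta=\tfrac32m\rho^2e^{\rho^2/2}. \tag{14}$$

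A violation at time $k$ means that $s_{0j}>\rho$ for some $j$. It implies $\psi(k)\ge\cosh(\rho^2)-1\ge e^{\rho^2}/3$, so

$$\Pr(y(k)\not\le b)\le3e^{-\rho^2}\,\mathbb E\,\psi(k).$$

Since $(1-e^{-1/T})^{-1}\le2T$, iterating (14) gives

$$\mathbb E\,\psi(k)\le\mathbb E\,\Psi^*(x(k))\le e^{-k/T}\Psi^*(x(0))+2T\Delta,$$

which proves (12). Inequality (14) also gives $\mathbb E\,\psi(k)\le\mathbb E\,\Psi^*(x(k))-\mathbb E\,\Psi^*(x(k+1))+e\Delta$. Summing over $k$ proves (13).

Finally, $\Lambda\ge\ln9$ implies $\ln(4\Lambda)\le\Lambda$. The stated $\rho$ thus satisfies $4\le\rho^2\le4\Lambda$, and so $\rho^2e^{-\rho^2/2}\le e^{-\Lambda}$. If (4) is initially feasible, then $\Psi^*(x(0))=0$, and (12) gives (2). ∎

### B. Optimality among Memoryless Laws

For fixed $m$ and $\varepsilon$, Theorem 4 uses $\rho=(1+o(1))\sqrt{2\ln T}$. The factor $T$ is absent from the time average (13), and from Theorem 1 combined with Lemma 1(b). For the pointwise constraint (2), the growth in $T$ cannot be avoided without memory.

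A *memoryless law* has the form $u(k)=\kappa_k(x(k),U)$ and respects the hard input bounds. The maps $\kappa_k$ are measurable, and $U$ is a random seed independent of the disturbances. Neither depends on $x(0)$.

**Theorem 5 (Sharp margin).** *Let $0<\eta<1$ and $\rho=(1-\eta)\sqrt{2\ln T}$. For every large integer $T$ there is a stable plant with $2T+1$ states, one input with hard bounds, $K=0$, i.i.d. Gaussian disturbances, $m=2$, $\sigma_1=\sigma_2=1$ and correlation time $T$, for which the following holds.*

*Problem (4) with margins $\rho$, bounds $b_1=b_2=\rho+1$ and $N=2T$ is feasible on a finite set $\mathcal X_0$ of initial states. Yet every memoryless law satisfies*

$$\max_{x(0)\in\mathcal X_0}\ \max_{k<2T}\ \Pr(y(k)\not\le b)\ge1-\delta_T ,$$

*where $\delta_T$ does not depend on the law and tends to zero as $T\to\infty$.*

*Proof.* See Appendix. ∎

On the same plants and initial states, the controllers of Section IV violate the constraints with probability at most $4\bar\Phi(\rho)$ at every time, which tends to zero. Remembering the previous plan thus changes the violation probability from nearly one to nearly zero, although the state is measured exactly and the noise is i.i.d.

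## VI. Example

The effects of Section IV already occur in the steady state of a scalar plant. Consider a heater

$$x(k+1)=ax(k)+u(k)+w(k),\qquad u(k)\ge0,\qquad y=x,$$

with $0<a<1$, $x(0)=0$ and i.i.d. $w(k)\sim\mathcal N(0,1-a^2)$. Take $K=0$, $N=1$, $r_0=0$ and the cost $-u$. Let

$$\beta_a=\inf_{i\ge1}\frac{b-r_i}{a^{i-1}},$$

and suppose that $0\le\beta_a\to\beta<b$ as $a\to1$. For $a$ close to one, (4) is feasible exactly if $ax(k)\le\beta_a$. Every direct controller then has $x(k+1)\ge\max\{ax(k),\beta_a\}+w(k)$, and hence

$$x(t)\ge\max_{1\le i\le t}\big(a^{i-1}\beta_a+S_i(t)\big).$$

Equality holds for both controllers of Section IV.

The sequence $S_i(t)$ is distributed as $W(1-a^{2i})$ for a Brownian motion $W$. As $t\to\infty$ and then $a\to1$, the maximum converges in distribution to $M=\max_{0\le v\le1}(W(v)+\beta\sqrt{1-v})$.

The process $\bar\Phi\big((b-W(v))/\sqrt{1-v}\big)$ is the conditional probability of $W(1)>b$. It is a continuous martingale that starts at $\bar\Phi(b)$ and ends in $\{0,1\}$. Almost surely it reaches $\bar\Phi(\beta)$ exactly if $M\ge b$. Optional stopping gives

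$$\Pr(M\ge b)=\bar\Phi(b)/\bar\Phi(\beta). \tag{15}$$

This expression is continuous in $b$, so it is the limiting violation probability under the best possible recovery.

*1) Quantile margins.* Let $r_i=q\sqrt{1-a^{2i}}$ with $\bar\Phi(q)=\varepsilon$ and $b>q>0$. Then $\beta=\sqrt{b^2-q^2}$, and (15) tends to $e^{-q^2/2}$ as $b\to\infty$. A design for $\varepsilon=5\%$ violates the constraint with limiting probability about $22\%$ for $b=3$, and about $26\%$ for large $b$.

*2) Constant margins.* Let $r_i=r$ with $0<r\le b$. Then $\beta=b-r$, and for $b=r$ the limit (15) equals $2\bar\Phi(r)$. The factor of two in Lemma 1(b) is therefore sharp. At $\varepsilon=5\%$, it raises the margin from $1.64$ standard deviations for indirect feedback to $1.96$ for direct feedback.

## VII. Conclusion

Stochastic MPC can start from the measured state and retain closed-loop guarantees under arbitrary exogenous disturbances, provided that its margins bound the crossing probability of the forecast errors. For half-space constraints this condition is also necessary in the worst case over plants. Under sub-Gaussian martingale-difference disturbances the controller memory can be removed as well, at a worst-case margin of $\sqrt{2\ln T}$ noise levels to leading order. For several rows imposed jointly the crossing probability remains an upper bound, and the exact worst case under the best recovery mechanism is left open.

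## Appendix

**Proof of Lemma 1.** We omit the argument $t$.

(a) The $E_i$ are partial sums of independent centered vectors. Thus $E_i^{\mathsf T}\bar\Sigma^{-1}E_i$ is a nonnegative submartingale in $i$ with final mean at most $n_x$. By Doob's inequality it stays at or below $n_x/\varepsilon$ with probability at least $1-\varepsilon$. In that case $S_i\le r$ for all $i$ by the Cauchy–Schwarz inequality. For $m=1$, apply Doob's inequality to $(S_i+\sigma^2/r)^2$ at the level $(r+\sigma^2/r)^2$.

For the remaining parts let $X=\sum_{l<t}HA_K^{t-1-l}w(l)$. With conditional-mean forecasts, $S_i=X-\mathbb E(X|\mathcal F_{t-i})$. The increments

$$d_i=S_{i+1}-S_i=\mathbb E(X|\mathcal F_{t-i})-\mathbb E(X|\mathcal F_{t-i-1})$$

are then martingale differences in forward time.

(b) In both cases the increments of $S_i$ are independent and symmetric. In the Gaussian case this holds because they are jointly Gaussian, centered and uncorrelated. Let $\tau$ be the first $i$ with $S_i\not\le r$. On $\{\tau=i\}$, the vectors $S_t$ and $2S_i-S_t$ have the same distribution. Their midpoint is $S_i$, so at least one of them is not below $r$. Hence $\Pr(\tau=i)\le2\Pr(\tau=i,\ S_t\not\le r)$. Sum over $i$.

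(c) Let $z_i=\max_{i\le j\le t}(S_j-S_i)$. Then $z_t=0$ and $z_i=[z_{i+1}+d_i]_+$. Since $z_{i+1}$ is $\mathcal F_{t-i-1}$-measurable, $\mathbb Ez_i^2\le\mathbb Ez_{i+1}^2+\mathbb Ed_i^2$. It follows that $\mathbb Ez_0^2\le\sigma^2$. Apply Markov's inequality to the square of $z_0=\max_jS_j$.

(d) Replacing conditional expectations by affine projections shows that the $d_i$ are centered and orthogonal. The Rademacher–Menshov inequality [21] states that the partial sums of $t$ orthogonal variables satisfy $\mathbb E\max_iS_i^2\le(2+\log_2t)^2\sum_i\mathbb Ed_i^2$. Apply Markov's inequality. ∎

**Proof of Corollary 1.** A shift register driven by a scalar sequence $\omega$ realizes $S_i(t)=\sum_{l=1}^i\gamma_l\,\omega(t-l)$, $i\le t$, for any $\gamma_1,\dots,\gamma_t$. By Theorem 2 it suffices to bound $\alpha(t)$.

(a) The $S_i(t)$ are centered and jointly Gaussian with nonnegative covariances. For such variables, Slepian's inequality [22] gives

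$$\Pr(S_i\le r_i\text{ for all }i)\ge\prod_{i=1}^t\Pr(S_i\le r_i)\ge(1-\varepsilon)^t.$$

For the lower bound take $\gamma_l=\gamma^l$ and standard normal $\omega$. As $\gamma\to\infty$, the standardized $S_i(t)$ converge to the independent variables $\omega(t-i)$. Hence $\alpha(t)\to1-(1-\varepsilon)^t$.

(b) We use the Hilbert-matrix form of Menshov's example [21]. The $t\times t$ matrix $M$ with entries $M_{ul}=1/(u-l+\frac12)$ has norm at most $\pi$. Indeed, $1/(n+\frac12)$ is the $n$-th Fourier coefficient of the function $\mathrm i\pi e^{-\mathrm i\vartheta/2}$ on $(0,2\pi)$, which has modulus $\pi$.

Let $U$ be uniform on $\{1,\dots,t\}$ and $f_l=\sqrt t\,M_{Ul}/\pi$. Then $\Gamma=\mathbb Eff^{\mathsf T}=M^{\mathsf T}M/\pi^2\preceq I$. Take a uniform random sign $\varsigma$ and $z\sim\mathcal N(0,I-\Gamma)$, with $U,\varsigma,z$ independent. Set $\omega(t-l)=\varsigma f_l+z_l$ for $1\le l\le t$, and continue $\omega$ by independent standard normal variables. This sequence is centered and uncorrelated with unit variance.

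Let $\gamma_l=1$, so that $\sigma^2=t$. With probability at least $1/8$ we have $\varsigma=1$, $U\ge t/2$ and $z_1+\dots+z_U\ge0$. In that case

$$S_U(t)\ge\frac{\sqrt t}{\pi}\sum_{n=0}^{U-1}\frac1{n+1/2}\ge\frac\sigma\pi\ln(2U+1)\ge\frac\sigma\pi\ln(t+1).$$

Thus $\alpha(t)\ge1/8$. ∎

**Proof of Theorem 5.** The plant receives a few large demands and has a budget that covers little more than these. Noise then creates many entries that resemble the demands, and the state no longer reveals which are real.

*Step 1: The plant.* Let

$$\mu=(1-\eta/2)\sqrt{2\ln T},\qquad n=\lceil\ln^2T\rceil,\qquad L=\lfloor T/n\rfloor,\qquad a=e^{-1/T},$$

and write $b=\rho+1$ for the common bound. The state is $(\xi_0,\dots,\xi_{2T-1},\zeta)$, the input satisfies $u\in[0,\mu]$, and

$$\xi_i^+=\xi_{i+1}\quad(i\ne T-1,\,2T-1),\qquad\xi_{T-1}^+=\xi_T+\omega_1,\qquad\xi_{2T-1}^+=0,$$

$$\zeta^+=a\zeta+\frac u{n\mu}+\sqrt{1-a^2}\,\omega_2,\qquad y=(\xi_0-u,\ \zeta).$$

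All $\omega_1(k),\omega_2(k)$ are independent and standard normal. Then $\sigma_1=\sigma_2=1$. The sums in (10) equal $e^{(T-1)/T}$ and $1+a$, so $T$ is a correlation time.

Choose $n$ disjoint blocks of length $L$ in $\{0,\dots,T-1\}$, and one position $\tau_p$ in each block $p$. Let $\theta_l=\mu$ at these positions and $\theta_l=0$ elsewhere. The set $\mathcal X_0$ consists of all states with $\xi_{T+l}(0)=\theta_l$ and zeros otherwise. The plan with $c_{T+l}=\theta_l$ and zeros otherwise keeps the first predicted output at $0$ and the second at most $1$. Hence (4) is feasible on $\mathcal X_0$.

Draw the $\tau_p$ independently and uniformly, and independently of the noise. We will show that

$$\frac1n\sum_{p=1}^n\Pr\big(y(T+\tau_p)\le b\big)\le\delta_T\to0. \tag{16}$$

This proves the theorem, since $T+\tau_p$ is a fixed time once $x(0)$ is given. By conditioning on the seed, we may assume in (16) that the law is deterministic. At time $T$ the state is

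$$x(T)=(Y,0,\zeta(T)),\qquad Y_l=\theta_l+\omega_1(l),\quad0\le l<T,$$

and $\xi_0(T+l)=Y_l$.

*Step 2: Success requires a short list containing $\tau_p$.* Let $n_0=\lfloor2ebn\mu\rfloor+1=O(\ln^3T)$. Let $\mathcal L$ consist of the first $n_0$ indices $l\in\{0,\dots,T-1\}$ with $u(T+l)\ge1$, or of all such indices if there are fewer. Because the law is memoryless, $\mathcal L$ is a function of $Y$, $\zeta(T)$ and the noise from time $T$ on. That noise is independent of $(\tau,Y,\zeta(T))$.

Split $\zeta=\zeta^u+\zeta^\omega$ into its responses to the input and to the noise. Outside an event of probability at most $\bar\Phi(\mu-b-1)+\bar\Phi(b)$, we have $Y_{\tau_p}\ge b+1$ and $\zeta^\omega(T+\tau_p)\ge-b$. In that case $y(T+\tau_p)\le b$ implies $u(T+\tau_p)\ge1$. Since all inputs are nonnegative, it also implies

$$\frac1{en\mu}\sum_{l<\tau_p}u(T+l)\le\zeta^u(T+\tau_p)\le2b .$$

Together these give $\tau_p\in\mathcal L$. Therefore

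$$\Pr(y(T+\tau_p)\le b)\le\bar\Phi(\mu-b-1)+\bar\Phi(b)+\Pr(\tau_p\in\mathcal L). \tag{17}$$

*Step 3: The plant cannot serve as memory.* Before time $T$ the law could encode information about $\tau$ in $\zeta$. We bound this information using standard facts from [23].

Write $\zeta(T)=V+\sqrt{1-a^2}\,\omega_2(T-1)$, where the last noise term is independent of $(\tau,Y,V)$. We have $\mathbb EV^2\le(T+1)^2$, and $1-a^2\ge1/T$ for $T\ge2$. The data processing inequality and the capacity of the Gaussian channel give

$$I(\tau;\zeta(T)\,|\,Y)\le I(V;\zeta(T))\le\tfrac12\ln\big(1+T(T+1)^2\big)\le3\ln T .$$

The $\tau_p$ are conditionally independent given $Y$. By subadditivity of entropy, the numbers $I_p=I(\tau_p;\zeta(T)\,|\,Y)$ therefore satisfy $\sum_pI_p\le3\ln T$.

Draw $\zeta'$ from the conditional distribution of $\zeta(T)$ given $Y$, using fresh randomness. Let $\mathcal L'$ be the list obtained with $\zeta'$ in place of $\zeta(T)$. The relative entropy of $(\tau_p,Y,\zeta(T))$ with respect to $(\tau_p,Y,\zeta')$ is $I_p$. By Pinsker's inequality, their total variation distance is at most $\sqrt{I_p/2}$. Jensen's inequality then gives

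$$\frac1n\sum_p\Pr(\tau_p\in\mathcal L)\le\frac1n\sum_p\Pr(\tau_p\in\mathcal L')+\sqrt{\frac{3\ln T}{2n}} . \tag{18}$$

*Step 4: The noisy entries do not reveal $\tau_p$.* The list $\mathcal L'$ is a randomized function of $Y$ alone. Let $\Pr_0$ be the distribution in which the demand at $\tau_p$ is removed from $Y$ and the same function is applied. Under $\Pr_0$ the position $\tau_p$ is independent of $\mathcal L'$, so $\Pr_0(\tau_p\in\mathcal L')\le n_0/L$.

The density of the true distribution of $(\tau,Y,\mathcal L')$ with respect to $\Pr_0$ is $\exp(\mu Y_{\tau_p}-\mu^2/2)$. Splitting according to whether $Y_{\tau_p}>\mu+\sqrt\mu$ gives

$$\Pr(\tau_p\in\mathcal L')\le\bar\Phi(\sqrt\mu)+e^{\mu^2/2+\mu^{3/2}}\,\frac{n_0}L . \tag{19}$$

The last term is $T^{(1-\eta/2)^2-1+o(1)}$, which tends to zero. Moreover, $b\to\infty$, $\mu-b-1\to\infty$ and $(\ln T)/n\to0$. None of the error terms in (17)–(19) depends on the law, and (16) follows. ∎
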